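\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{A Short Proof of the Error Bounds for Empirical $\ell_2$ Risk Minimization in Noisy Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy phase retrieval (NPR) asks for an estimate of $x_0\in\K^d$ ($\K=\R$ or $\C$) given $y_k=|\alpha_k^*x_0|^2+\eta_k$, $k=1,\dots,n$. For sub-Gaussian $\alpha_k$ and arbitrary noise $\eta$, Chen and Ng proved that empirical $\ell_2$ risk minimization (ERM) has error $O\big(\frac{\|\eta\|}{\sqrt n}\big)$ and $O\big(\|\eta\|_\infty\sqrt{\frac dn}+\frac{|\mathbf 1^\top\eta|}{n}\big)$ once $n\geq Cd$. We give a short proof of this theorem with the same hypotheses, sample size and probabilities, uniformly in $x_0$. The injectivity of the frame and the bound on the noise term are obtained from one inequality for weighted sums, by two choices of the weights. That inequality follows from Jensen's and Markov's inequalities and the mean value property of bilinear forms. The proof needs no small ball method, no covering argument and no Hanson--Wright inequality. The same argument gives the bound $O\big(\|\eta\|\frac{\sqrt d}{n}\big)$ for noisy generalized phase retrieval (NGPR), and it extends to rank-$r$ matrix sensing.
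\end{abstract}

\section{Introduction}

Let $\K=\R$ or $\C$, and let $A_1,\dots,A_n\in\K^{d\times d}$ be known Hermitian matrices. An unknown signal $x_0\in\K^d$ is observed through
\begin{equation}\label{model}
y_k=x_0^*A_kx_0+\eta_k,\qquad k=1,\dots,n,
\end{equation}
where $\eta\in\R^n$ is noise. The problem is called NPR for the rank-1 frame $A_k=\alpha_k\alpha_k^*$, and NGPR for a general frame. The ERM estimator is
\begin{equation}\label{erm}
\widehat x\in\mathop{\arg\min}_{x\in\K^d}\ \sum_{k=1}^n\big(y_k-x^*A_kx\big)^2 ,
\end{equation}
and its error is the Frobenius norm of $\Delta=\widehat x\widehat x^*-x_0x_0^*$.

The main theorem of Chen and Ng \cite[Theorem 2]{CN} concerns NPR with sub-Gaussian $\alpha_k$ and $n\geq Cd$. It states that
\begin{equation}\label{goal}
\|\Delta\|_F=O\Big(\frac{\|\eta\|}{\sqrt n}\Big)
\qquad\text{and}\qquad
\|\Delta\|_F=O\Big(\|\eta\|_\infty\sqrt{\frac dn}+\frac{|\mathbf 1^\top\eta|}{n}\Big),
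\end{equation}
with failure probabilities $e^{-\Omega(n)}$ and $e^{-\Omega(d)}$ respectively. The first bound was known earlier for Gaussian vectors \cite{Sol,HX}.

Comparing the risks of $\widehat x$ and $x_0$ gives
$\sum_k\langle A_k,\Delta\rangle^2\leq2\sum_k\eta_k\langle A_k,\Delta\rangle$.
Since $\Delta$ depends on the data, two uniform estimates are needed: a lower bound for the left side (injectivity) and an upper bound for the right side (the noise term). They are usually proved by separate arguments, and injectivity takes most of the work. The purpose of this paper is to derive both from one elementary inequality.

\subsection{Related Works and Our Contributions}

\subsubsection{The Small Ball Method}
In \cite{CN}, as in \cite{KRT,KS,HX}, injectivity comes from Mendelson's small ball method \cite{Men}, which rests on symmetrization, contraction and a concentration inequality. The method has two inputs. Chen and Ng bound the small ball probability by the Paley--Zygmund and Hanson--Wright inequalities. They bound the mean width by integrating a tail estimate for an operator norm, proved with a net and Bernstein's inequality; this estimate also handles the noise. The recent work of Huang and Li \cite{HL} keeps the small ball method and, using decoupling and heavy-tailed covariance estimates, obtains injectivity under only $4+\delta$ moments.

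From these proofs we keep the comparison of risks and the formula for the variance of a quadratic form.

\subsubsection{Covering Arguments}
The most elementary earlier route to injectivity that we know is that of Cand\`es, Strohmer and Voroninski \cite{CSV} for Gaussian vectors, and of Chen, Chi and Goldsmith \cite{CCG} for real sub-Gaussian vectors. One bounds $\E|\langle A_k,X\rangle|$ from below, applies Bernstein's inequality on a fine net of low-rank matrices, and controls the discretization error by a uniform upper bound on the frame. To reach (\ref{goal}) one adds a second net argument for the noise term. Covering is also used for NGPR in \cite{CN}, and recently by McRae \cite{McR} for asymmetric rank-1 frames, with a logarithmic factor in the sample size.

Our proof has no discretization error. It therefore needs neither a net nor an upper bound on the frame.

\subsubsection{Averaging Arguments}
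Replacing a supremum by an average over perturbations is the PAC-Bayesian method; see Oliveira \cite{Oli} and Catoni and Giulini \cite{CG}. Bahmani \cite{Bah} used it as a more elementary substitute for the small ball method in nonlinear and bilinear regression. The closest work to ours is Zhivotovskiy's proof of the sample covariance bound \cite[Proposition 2]{Zhi}, which averages a bilinear form over a product of two balls. Our Lemma~\ref{avg} is a version of his argument, and our bound on the noise term is a weighted form of his. We claim no novelty for either.

Our contribution is to obtain injectivity from the same estimate. We bound the absolute value of a measurement from below by the measurement times a bounded weight, and we evaluate the weight and the measurement at \emph{independent} perturbations of the same point. By bilinearity, both perturbations then average out exactly in the main term, even though they are as large as the point itself. Bounded weights that depend on the measurements are familiar from dual certificates \cite{CL} and one-bit sensing \cite{PV}, and truncation is combined with averaging in \cite{CG,Zhi}. We have not seen them used in the present way.

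\subsection{Summary}
Table~\ref{tab} compares the three routes to (\ref{goal}). Each of them also uses basic sub-Gaussian facts and a moment computation for a single measurement.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.7cm}|p{6.6cm}|p{3.6cm}}
\hline
Route & Injectivity & Noise term\\ \hline
Small ball \cite{CN} & small ball theorem, Paley--Zygmund, Hanson--Wright, expected operator norm & net of the sphere, Bernstein\\ \hline
Covering, after \cite{CSV,CCG} & first moment bound, net of low-rank matrices, Bernstein, uniform upper bound & net of the sphere, Bernstein\\ \hline
This paper & (\ref{weighted}) with sine weights & (\ref{weighted}) with fixed weights\\ \hline
\end{tabular}
\caption{Ingredients of the proofs for NPR}\label{tab}
\end{table}

\subsubsection{Outline}
Section~\ref{prelim} contains the notation and the averaging lemma. The main theorem is Theorem~\ref{main}, and its proof is complete in Section~\ref{npr}. Sections~\ref{ngpr} and \ref{rankr} treat NGPR and matrix sensing, and Section~\ref{end} concludes.

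\section{Notations and Preliminaries}\label{prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_\infty$ for the max norm, and $\mathbf 1$ for the all-ones vector. For Hermitian matrices, $\langle A,X\rangle=\Tr(AX)$ is real. Complex spaces are regarded as real spaces of twice the dimension. The letter $C$ denotes an absolute constant that may change between occurrences. The positive constants $C_1,C_2,\dots$ depend only on the parameters $K,\gamma$ of the measurement ensemble.

\subsection{Sub-Gaussian and sub-exponential random variables}
For $p=1,2$ let $\|Y\|_{\psi_p}=\inf\{b>0:\E\exp(|Y|^p/b^p)\leq2\}$. We use three textbook facts \cite[Lemma 2.7.7, Propositions 2.6.1 and 2.5.2]{Ver}; the third is needed only for the full-rank frame.

\begin{pro}\label{subg}
{\rm(a)} $\|YY'\|_{\psi_1}\leq\|Y\|_{\psi_2}\|Y'\|_{\psi_2}$.

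\noindent{\rm(b)} If the $Y_i$ are independent and zero-mean, then $\|\sum_iY_i\|_{\psi_2}^2\leq C\sum_i\|Y_i\|_{\psi_2}^2$.

\noindent{\rm(c)} If $\E Y=0$, then $\E e^{Y}\leq\exp(C\|Y\|_{\psi_2}^2)$.
\end{pro}

\begin{pro}\label{sube}
If $\|Y\|_{\psi_1}\leq b$ with $0<b\leq1$, then $\E|Y|^p\leq p!$ for all integers $p\geq1$, and $\E e^{Y-\E Y}\leq e^{b^2}$.
\end{pro}

\begin{proof}
The hypothesis says that $\sum_{p\geq1}\E|Y|^p/(p!\,b^p)\leq1$. This gives the first claim, and also $\E e^Y\leq1+\E Y+b^2\leq e^{\E Y+b^2}$.
\end{proof}

\subsection{Averaging a bilinear form}
Let $T\subset\R^m$ be the product of the closed unit balls of two real normed spaces of total dimension $m$. A real function of $z=(u,v)$ is \emph{bilinear} if it is linear in $u$ and in $v$.

Let $\xi,\xi'$ be independent and uniform on $T$. We write $\E_\xi,\E_{\xi'}$ for averages over these points, and keep $\E$ for the randomness of the measurements at a fixed point $z$. The two components of $\xi$ are independent and zero-mean, so every bilinear $q$ has the mean value property
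\begin{equation}\label{mvp}
\E_\xi\, q(z+\xi)=q(z).
\end{equation}

\begin{lem}\label{avg}
Let $F(z,z')$ be a random continuous function that is bilinear in $z'$. Suppose that $\E e^{F(z,z')}\leq e^s$ for all fixed $z,z'\in2T$. Then with probability at least $1-4^me^{-s}$,
\[
\E_\xi F(z+\xi,z)\leq2s\qquad\text{for all }z\in T .
\]
\end{lem}

\begin{proof}
For every $z\in T$ we have $z+T\subset2T$. Hence (\ref{mvp}) and Jensen's inequality give
\[
\exp\big(\E_\xi F(z+\xi,z)\big)=\exp\big(\E_\xi\E_{\xi'}F(z+\xi,z+\xi')\big)
\leq\frac1{\vol(T)^2}\int_{2T}\int_{2T}e^{F}=:I .
\]
The variable $I$ does not depend on $z$, and $\E I\leq4^me^s$. By Markov's inequality, $\mathbb P(I>e^{2s})\leq4^me^{-s}$.
\end{proof}

\section{Main Results}

We first put the error in bilinear form, using the factorization familiar from the real case \cite{EM}. Take $T$ to be the product of two Euclidean unit balls of $\K^d$, so that $m\leq4d$ and $4^m\leq e^{6d}$. For $z=(u,v)$ define
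\begin{equation}\label{qk}
X(z)=\tfrac12(uv^*+vu^*),\qquad q_k(z)=\tfrac1L\langle A_k,X(z)\rangle ,
\end{equation}
where $L>0$ is a normalization chosen later. Each $q_k$ is bilinear.

We may assume that $\Delta\neq0$ and, after changing the phase of $\widehat x$, that $x_0^*\widehat x$ is real. Let $u,v$ be the unit vectors along $\widehat x-x_0$ and $\widehat x+x_0$. Put $\widehat z=(u,v)\in T$ and $\rho=\|\widehat x-x_0\|\,\|\widehat x+x_0\|$. Then $u^*v$ is real, and
\begin{equation}\label{factor}
\Delta=\rho X(\widehat z),\qquad
\|X(\widehat z)\|_F^2=\frac{1+(u^*v)^2}{2}\in\Big[\frac12,1\Big].
\end{equation}
Thus $\|\Delta\|_F\leq\rho$, and it suffices to bound $\rho$. The risk of $\widehat x$ is $\sum_k(\eta_k-L\rho\,q_k(\widehat z))^2$, and it is at most the risk $\sum_k\eta_k^2$ of $x_0$. Therefore
\begin{equation}\label{opt}
L\rho\sum_{k=1}^nq_k(\widehat z)^2\leq2\sum_{k=1}^n\eta_kq_k(\widehat z).
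\end{equation}

\subsection{NPR with Arbitrary Noise}\label{npr}

The measurement ensemble is that of \cite[Assumption 1]{CN}.

\begin{assumption}\label{a1}
$A_k=\alpha_k\alpha_k^*$, where the $\alpha_k$ are independent copies of $\alpha\in\K^d$. The $d$ or $2d$ real coordinates of $\alpha$ are independent copies of a zero-mean variable $\mathcal M$ with $\|\mathcal M\|_{\psi_2}\leq K$ and $\E\mathcal M^4>(\E\mathcal M^2)^2$. We put $\gamma=\min\{\Var(\mathcal M^2),\,2(\E\mathcal M^2)^2\}>0$.
\end{assumption}

The next theorem controls both sides of (\ref{opt}). We state it for general bilinear forms, so that it also serves the later sections.

\begin{theorem}\label{frame}
Let $T\subset\R^m$ be any product of two unit balls. Let $q,q_1,\dots,q_n$ be i.i.d.\ random bilinear forms with $\|q(z)\|_{\psi_1}\leq1$ for all $z\in2T$. Fix $t,b\in(0,1]$ and $\eta\in\R^n$.

\noindent{\rm(a)} With probability at least $1-4^me^{-t^6n}$,
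\[
\frac1n\sum_{k=1}^n|q_k(z)|\geq t\,\E q(z)^2-6t^3\qquad\text{for all }z\in T.
\]
{\rm(b)} With probability at least $1-4^me^{-b^2n}$,
\[
\frac1n\sum_{k=1}^n\eta_kq_k(z)\leq2b\|\eta\|_\infty+\frac{|\mathbf 1^\top\eta|}{n}\qquad\text{for all }z\in T.
\]
\end{theorem}

\begin{proof}
Consider weights $w_k(z)=f_k(q_k(z))$, where the $f_k:\R\to[-1,1]$ are fixed continuous functions, and set
\[
F(z,z')=b\sum_{k=1}^n\Big(w_k(z)q_k(z')-\E\big[w_k(z)q_k(z')\big]\Big).
\]
For $z,z'\in2T$ the variables $b\,w_k(z)q_k(z')$ are independent and have $\psi_1$ norm at most $b$. So $\E e^{F(z,z')}\leq e^{b^2n}$ by Proposition~\ref{sube}. By Lemma~\ref{avg}, with probability at least $1-4^me^{-b^2n}$,
\begin{equation}\label{weighted}
\frac1n\sum_{k=1}^n\E_\xi\Big(w_k(z+\xi)q_k(z)-\E\big[w_k(z+\xi)q_k(z)\big]\Big)\leq2b\qquad\text{for all }z\in T.
\end{equation}

(a) Take $w_k=-\sin(tq_k)$ and $b=t^3$. Since $|w_k|\leq1$, (\ref{weighted}) gives
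\begin{align*}
\frac1n\sum_{k=1}^n|q_k(z)|
&\geq\E_\xi\E\big[\sin\big(tq(z+\xi)\big)\,q(z)\big]-2t^3\\
&\geq t\,\E_\xi\E\big[q(z+\xi)q(z)\big]-\frac{t^3}{6}\,\E_\xi\E\big[|q(z+\xi)|^3|q(z)|\big]-2t^3,
\end{align*}
where we used $|\sin h-h|\leq|h|^3/6$. In the last line, the first expectation equals $\E q(z)^2$ by (\ref{mvp}). The second is at most $4!=24$ by H\"older's inequality and Proposition~\ref{sube}.

(b) We may assume $\eta\neq0$. Take the constant weights $w_k=\eta_k/\|\eta\|_\infty$ in (\ref{weighted}), and use $|\E q(z)|\leq1$.
\end{proof}

\begin{rem}
Averaging $|q|$ itself would not prove (a), because Jensen's inequality $\E_\xi|q(z+\xi)|\geq|q(z)|$ points the wrong way. The product $q(z+\xi)q(z+\xi')$ averages exactly to $q(z)^2$, but it need not have exponential moments. Applying the sine to one factor restores them. The price is a cubic error that appears only inside an expectation, where no uniformity is required.
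\end{rem}

We can now prove \cite[Theorem 2]{CN}.

\begin{theorem}\label{main}
Under Assumption~\ref{a1}, let $\eta$ be any noise vector independent of $\alpha_1,\dots,\alpha_n$. There are constants $C_i$ such that the following hold when $n\geq C_1d$.

\noindent{\rm(a)} With probability at least $1-e^{-C_2n}$, for all $x_0\in\K^d$,
\[
\|\widehat x\widehat x^*-x_0x_0^*\|_F\leq C_3\frac{\|\eta\|}{\sqrt n}.
\]
{\rm(b)} With probability at least $1-e^{-d}$, for all $x_0\in\K^d$,
\[
\|\widehat x\widehat x^*-x_0x_0^*\|_F\leq C_4\Big(\|\eta\|_\infty\sqrt{\frac dn}+\frac{|\mathbf 1^\top\eta|}{n}\Big).
\]
\end{theorem}

\begin{proof}
By conditioning we may take $\eta$ to be fixed. We need two facts about a single measurement.

First, $|\alpha^*X(z)\alpha|\leq|\alpha^*u|\,|\alpha^*v|$ for $z=(u,v)$. Proposition~\ref{subg}(b), applied to the real and imaginary parts, gives $\|\alpha^*u\|_{\psi_2}\leq CK\|u\|$. By Proposition~\ref{subg}(a) we can therefore choose $L=CK^2$ in (\ref{qk}) so that $\|q_k(z)\|_{\psi_1}\leq1$ on $2T$.

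Second, let $a$ be the vector of real coordinates of $\alpha$. For Hermitian $X$ we have $\alpha^*X\alpha=a^\top Ma$, where the real symmetric matrix $M$ is $X$ if $\K=\R$ and
$\big[\begin{smallmatrix}\mathrm{Re}X&-\mathrm{Im}X\\ \mathrm{Im}X&\mathrm{Re}X\end{smallmatrix}\big]$ if $\K=\C$. The products $a_ia_j$, $i\leq j$, are pairwise uncorrelated, so
\begin{equation}\label{var}
\Var(\alpha^*X\alpha)=\Var(\mathcal M^2)\sum_iM_{ii}^2+2(\E\mathcal M^2)^2\sum_{i\neq j}M_{ij}^2\geq\gamma\|X\|_F^2 .
\end{equation}

Put $t=\min\{1,\sqrt{\gamma/14}/L\}$ and $C_1=12/t^6$. By (\ref{var}), $\E q(z)^2\geq7t^2$ whenever $\|X(z)\|_F^2\geq\frac12$. Theorem~\ref{frame}(a) and (\ref{factor}) now give
\begin{equation}\label{lower}
Q:=\Big(\sum_{k=1}^nq_k(\widehat z)^2\Big)^{1/2}\geq\frac1{\sqrt n}\sum_{k=1}^n|q_k(\widehat z)|\geq t^3\sqrt n
\end{equation}
outside an event of probability at most $e^{6d-t^6n}\leq e^{-t^6n/2}\leq e^{-6d}$.

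(a) By (\ref{opt}) and the Cauchy--Schwarz inequality, $L\rho Q^2\leq2\|\eta\|Q$. Hence (\ref{lower}) gives $\rho\leq2\|\eta\|/(Lt^3\sqrt n)$.

(b) Apply Theorem~\ref{frame}(b) with $b=3\sqrt{d/n}\leq1$. It fails with probability at most $e^{6d-9d}$. Together with (\ref{opt}) and (\ref{lower}) it gives
\[
\rho\leq\frac2{Lt^6}\Big(6\|\eta\|_\infty\sqrt{\frac dn}+\frac{|\mathbf 1^\top\eta|}{n}\Big)
\]
with probability at least $1-e^{-6d}-e^{-3d}\geq1-e^{-d}$.

The events in Theorem~\ref{frame} do not involve $x_0$, so both bounds hold for all $x_0$ at once.
\end{proof}

\begin{rem}
Chen and Ng ask whether their two bounds can be merged into a tighter one. They can, by a splitting that works equally with their estimates. Write $\eta=\eta'+\eta''$, where $\eta'$ keeps the $d$ entries of largest modulus. Then $\|\eta''\|_\infty\leq\|\eta'\|/\sqrt d$ and $|\mathbf 1^\top\eta''|\leq|\mathbf 1^\top\eta|+\sqrt n\|\eta'\|$. Treating $\eta'$ as in (a) and $\eta''$ as in (b) gives $L\rho Q^2\leq2\|\eta'\|Q+14\sqrt n\|\eta'\|+2|\mathbf 1^\top\eta|$. Hence, with probability at least $1-e^{-d}$,
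\[
\|\Delta\|_F\leq C_5\Big(\frac{\|\eta'\|}{\sqrt n}+\frac{|\mathbf 1^\top\eta|}{n}\Big).
\]
Up to a constant this is at most each bound in (\ref{goal}), since $\|\eta'\|\leq\min\{\|\eta\|,\sqrt d\|\eta\|_\infty\}$ and $|\mathbf 1^\top\eta|\leq\sqrt n\|\eta\|$. For $n=d^2$ and $\eta=(\sqrt d,-1,1,-1,\dots)^\top$ it has order $d^{-1/2}$, while both bounds in (\ref{goal}) have order $1$.
\end{rem}

\subsection{NGPR with Arbitrary Noise}\label{ngpr}

In \cite[Assumption 2]{CN}, the coordinates of $A_k$ in an orthonormal basis of the Hermitian matrices form a zero-mean sub-Gaussian vector with well-conditioned covariance. In coordinate-free terms this reads as follows.

\begin{assumption}\label{a2}
The $A_k$ are independent copies of a zero-mean Hermitian matrix $A$. For every Hermitian $X$, $\|\langle A,X\rangle\|_{\psi_2}\leq K\|X\|_F$ and $\E\langle A,X\rangle^2\geq\gamma\|X\|_F^2$, where $\gamma>0$.
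\end{assumption}

The next statement is \cite[Theorem 6]{CN}. It needs no separate analysis of the frame.

\begin{theorem}\label{general}
Under Assumption~\ref{a2}, let $\eta$ be independent of $A_1,\dots,A_n$, and let $n\geq C_1d$. With probability at least $1-e^{-d}$, for all $x_0\in\K^d$,
\[
\|\widehat x\widehat x^*-x_0x_0^*\|_F\leq C_2\|\eta\|\frac{\sqrt d}{n}.
\]
\end{theorem}

\begin{proof}
On $2T$ we have $\|X(z)\|_F\leq4$. By Proposition~\ref{subg}(a),(c), we can choose $L=CK$ so that $\|q_k(z)\|_{\psi_1}\leq1$ and $\E e^{\lambda q_k(z)}\leq e^{\lambda^2}$ for all $z\in2T$ and $\lambda\in\R$. With $t$ and $C_1$ defined as before, Theorem~\ref{frame}(a) again gives (\ref{lower}).

The case $\eta=0$ now follows from (\ref{opt}). For fixed $\eta\neq0$, apply Lemma~\ref{avg} with $s=9d$ and $F(z,z')=\sqrt s\sum_k\eta_kq_k(z')/\|\eta\|$. Outside an event of probability at most $e^{-3d}$ we obtain $\sum_k\eta_kq_k(z)\leq6\sqrt d\|\eta\|$ on $T$. Then (\ref{opt}) gives $\rho\leq12\sqrt d\|\eta\|/(Lt^6n)$.
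\end{proof}

\subsection{Noisy Rank-$r$ PSD Matrix Sensing}\label{rankr}

Let $X_0$ be positive semi-definite of rank at most $r$, and let $y_k=\langle A_k,X_0\rangle+\eta_k$. Let $\widehat X$ minimize $\sum_k(y_k-\langle A_k,X\rangle)^2$ over all such matrices. A different choice of $T$ gives the bounds for arbitrary noise in \cite[Theorems 9 and 10]{CN}.

\begin{theorem}\label{matrix}
Let $\eta$ be independent of $A_1,\dots,A_n$, and let $n\geq C_1rd$. Each bound below holds for all $X_0$ at once.

\noindent{\rm(a)} Under Assumption~\ref{a1}, $\|\widehat X-X_0\|_F\leq C_2\frac{\|\eta\|}{\sqrt n}$ with probability at least $1-e^{-C_3n}$.

\noindent{\rm(b)} Under Assumption~\ref{a1}, $\|\widehat X-X_0\|_F\leq C_2\big(\|\eta\|_\infty\sqrt{\frac{rd}n}+\frac{\sqrt r|\mathbf 1^\top\eta|}{n}\big)$ with probability at least $1-e^{-rd}$.

\noindent{\rm(c)} Under Assumption~\ref{a2}, $\|\widehat X-X_0\|_F\leq C_2\|\eta\|\frac{\sqrt{rd}}{n}$ with probability at least $1-e^{-rd}$.
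\end{theorem}

The proof is in Appendix~\ref{app}. Parts (a) and (b) are the only place where we use the Hanson--Wright inequality; it keeps $L$ independent of $r$.

\section{Concluding Remarks}\label{end}

The bounds of \cite{CN} for arbitrary noise all follow from averaging bilinear forms over a product of two balls. Fixed weights control the noise term, and sine weights give injectivity. The bounds for light-tailed random noise are derived in \cite{CN} from these by estimating $\|\eta\|$, $\|\eta\|_\infty$ and $|\mathbf 1^\top\eta|$, so they inherit the shorter proof.

We have not revisited the truncated estimator that \cite{CN} proposes for heavy-tailed noise. Our argument also uses exponential moments of the measurements, so it does not cover the heavy-tailed frames of \cite{HL}.

\appendix
\section{Proof for Matrix Sensing}\label{app}

\begin{proof}[Proof of Theorem~\ref{matrix}]
Fix $\eta$. For $z=(U,V)$ with $U,V\in\K^{d\times2r}$, put
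\[
X(z)=\tfrac12(UV^*+VU^*),\qquad T=\{z:\|U\|\leq1,\ \|V\|_F\leq1\}.
\]
Then $m\leq8rd$, $4^m\leq e^{12rd}$, and $\|X(z)\|_F\leq4$ on $2T$.

Let $\Delta=\widehat X-X_0$ and $\rho=\|\Delta\|_F$, and assume $\rho>0$. Let the columns of $U$ be an orthonormal basis of the range of $\Delta$, padded with zero columns, and let $V=\Delta U/\rho$. Then $\widehat z=(U,V)\in T$ and $\Delta=\rho X(\widehat z)$. Comparing risks gives
\begin{equation}\label{optr}
\sum_{k=1}^n\langle A_k,\Delta\rangle^2\leq2\sum_{k=1}^n\eta_k\langle A_k,\Delta\rangle .
\end{equation}
In each part, once $L$ is chosen, we take $t=\min\{1,\sqrt{\gamma/14}/L\}$ and $C_1=72/t^6$.

(a) We use the Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver} in the following weak form. If $a$ has independent zero-mean coordinates with $\psi_2$ norms at most $K$, then $\|a^\top Ma-\E a^\top Ma\|_{\psi_1}\leq CK^2\|M\|_F$ for every real matrix $M$.

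We have $\E A_k=\nu I$ with $0<\nu\leq2K^2$. So for $L=CK^2$ the centered forms $q_k(z)=\langle A_k-\nu I,X(z)\rangle/L$ have $\psi_1$ norm at most $\frac12$ on $2T$. Following \cite{CCG}, we pass to the $\lfloor n/2\rfloor\geq n/3$ independent differences
\[
q_{2k}(z)-q_{2k-1}(z)=\langle A_{2k}-A_{2k-1},X(z)\rangle/L .
\]
By (\ref{var}), their second moment is at least $7t^2$ when $\|X(z)\|_F=1$. Theorem~\ref{frame}(a) and the triangle inequality give $\sum_k|\langle A_k,\Delta\rangle|\geq L\rho t^3n/3$. Hence
\begin{equation}\label{lowerr}
\sum_{k=1}^n\langle A_k,\Delta\rangle^2\geq L^2\rho^2t^6n/9
\end{equation}
outside an event of probability at most $e^{12rd-t^6n/3}\leq e^{-t^6n/6}\leq e^{-12rd}$. By (\ref{optr}) and the Cauchy--Schwarz inequality, the left side is at most $4\|\eta\|^2$. This proves (a).

(b) Apply Theorem~\ref{frame}(b) to the $q_k$ with $b=4\sqrt{rd/n}$, and note that $|\Tr\Delta|\leq\sqrt{2r}\rho$. Outside an event of probability at most $e^{-4rd}$,
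\[
\sum_{k=1}^n\eta_k\langle A_k,\Delta\rangle\leq L\rho\big(8\|\eta\|_\infty\sqrt{rnd}+|\mathbf 1^\top\eta|\big)+\nu\sqrt{2r}\,\rho\,|\mathbf 1^\top\eta| .
\]
Inserting this and (\ref{lowerr}) in (\ref{optr}) proves (b), since $e^{-4rd}+e^{-12rd}\leq e^{-rd}$.

(c) Choose $L$ and $q_k$ as in the proof of Theorem~\ref{general}, with the present $X(z)$. Theorem~\ref{frame}(a) gives $\sum_kq_k(\widehat z)^2\geq t^6n$. Lemma~\ref{avg}, used as in that proof with $s=16rd$, gives $\sum_k\eta_kq_k(\widehat z)\leq8\sqrt{rd}\|\eta\|$. The failure probabilities are at most $e^{-12rd}$ and $e^{-4rd}$. By (\ref{optr}), $\rho\leq16\sqrt{rd}\|\eta\|/(Lt^6n)$.
\end{proof}

\end{document}
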